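\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Fc}{F_{cross}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{A short proof of the pathological spectrum of the softmax\\ Fisher information metric in deep neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Fisher information matrix (FIM) of a wide neural network with random weights has a few very large eigenvalues and many small ones. For softmax output, Karakida, Akaho and Amari quantified this through the mean, the second moment and the maximum of the eigenvalues. Their derivation starts from the mean field theory of backpropagation, whose justification in general goes through tensor programs. We give a short self-contained proof that covers every sample size and every activation with a polynomially bounded weak derivative. It consists of a forward induction over the layers, based on one classical moment inequality, and one two-sided matrix inequality. It uses no backpropagated signals, gradient independence or Gaussian conditioning formulas. The proof also corrects the original statements in two places. The mean has no factor $C$, the number of classes, and when the sample size diverges there are $C-1$ rather than $C$ eigenvalues proportional to the width.
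\end{abstract}

\section{Introduction}

The local geometry of the parameter space of a deep neural network (DNN) is described by the Fisher information matrix (FIM), which also underlies the natural gradient method \cite{amari1998}. In experiments on classifiers, this matrix and the related Hessian show a bulk of small eigenvalues and about as many outliers as there are classes \cite{sagun2017,papyan2019}.

Wide networks with random weights offer a setting in which to explain this. Karakida, Akaho and Amari first treated regression \cite{kaa-universal,kaa-normalization}. The main result of their later paper \cite[Theorems 3.3 and 3.4]{kaa} concerns classification with softmax output. It says that, at width $M$, the mean eigenvalue has order $1/M$, the second moment has order $1$, and the leading eigenvalues have order $M$. Their derivation imports the limit of the Gram matrix of the gradients, that is, of the neural tangent kernel (NTK). It then makes a separate computation for each statistic and adds a subspace argument for the outliers.

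Most of the difficulty lies in the imported limit, because backpropagation reuses the weights of the forward pass. Mean field theory assumes this dependence away \cite{schoenholz2017}. Yang \cite{yang2019,yang2020} justified the outcome by a master theorem for tensor programs, which tracks the law of each weight matrix conditioned on all of its earlier uses. By a conditioning argument, Mosig Garc\'ia \cite{mosig2026} recently obtained the rate $M^{-1/2}$ in $L^p$ for general architectures whose activations have bounded Lipschitz derivatives. Finite-width bounds are also known for ReLU and its relatives \cite{arora2019,terjek2025}. The original argument of Jacot et al.\ \cite{jacot2018} is much shorter, since it uses a forward recursion for the kernel. However, it sends the widths to infinity one after another, and so does not cover proportional widths; see \cite{eilers2024} for this distinction.

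Our starting point is that forward recursion, which others have also used with widths that grow together. The closest work is by Mohamadi et al.\ \cite{mohamadi2023}, who bound its diagonal and off-diagonal entries separately for ReLU-type networks. Hron et al.\ \cite{hron2020} combine such a recursion with moment bounds for attention layers, and it is expanded perturbatively in \cite{roberts2022}. We claim neither the recursion nor the limiting kernel as new. Our contributions are as follows.
\begin{itemize}
\item {\bf Dual of the FIM:} We use an induction hypothesis that closes in a few lines: every entry of the layer-wise kernel is within $M^{-1/2}$ of its limit in every $L^p$. H\"older's inequality then disposes of the dependence between signals and gradients. The activation's derivative need not be continuous, and the estimate is automatically uniform in the sample size.
\item {\bf FIM for classification tasks:} We read off all the statistics from one explicit matrix. A single two-sided inequality for it replaces both the test-vector computation and the subspace argument of \cite{kaa}.
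\item {\bf Large eigenvalues:} The same inequality gives the number and the asymptotic values of the outliers. It also separates them from the bulk, which in \cite{kaa} required the gradient independence assumption.
\end{itemize}
Beyond basic analysis and linear algebra, we use only the Marcinkiewicz--Zygmund inequality and Weyl's eigenvalue inequalities. Both are stated where they are needed.

\section{Preliminaries}

\subsection{Model}

We keep the model and notation of \cite{kaa}. The network has $L\ge2$ layers,
\begin{equation}
u^l=W^lh^{l-1}+b^l,\qquad h^l_i=\phi(u^l_i),\qquad h^0=x,
\end{equation}
with widths $M_l=\alpha_lM$ for $0\le l\le L-1$ and $M_L=C\ge2$. The numbers $L$, $C$ and $\alpha_l>0$ stay fixed as $M\to\infty$. The linear output is $f=u^L$, and the softmax output is $g_k=e^{f_k}/\sum_je^{f_j}$. The vector $\theta$ of all weights and biases has dimension
\begin{equation}
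P=\alpha M^2+O(M),\qquad \alpha:=\sum_{l=1}^{L-1}\alpha_l\alpha_{l-1}. \label{eq:P}
\end{equation}

{\bf Random weights and inputs:} We take $W^l_{ij}\sim\cN(0,\sigma_w^2/M_{l-1})$ and $b^l_i\sim\cN(0,\sigma_b^2)$, and draw $N$ inputs $x(1),\dots,x(N)$ from $\cN(0,I)$, all independently. The sample size $N$ is an arbitrary function of $M$. An argument $(n)$ denotes evaluation at $x(n)$.

{\bf Activation functions:} The function $\phi$ is locally absolutely continuous, and $\phi'$ is a fixed polynomially bounded Borel version of its weak derivative. Gradients are defined by the chain rule with this version. The activation may vary from layer to layer. We leave out the cases $\sigma_w=0$ and $\phi$ constant, in which the output ignores the input.

{\bf Asymptotic notation:} For a random variable $X$, we write $X=\cO(a)$ if
\[
\|X\|_p:=(\mathbb E|X|^p)^{1/p}\le c_p\,a\qquad\text{for every } p<\infty,
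\]
where $c_p$ does not depend on $M$, on $N$, or on unit and sample indices. We write $X\approx Y$ if $X-Y=\cO(M^{-1/2})$. The inequalities of H\"older and Minkowski give two rules, {\it neither of which requires independence}:
\begin{itemize}
\item[(R1)] The product of an $\cO(a)$ term and an $\cO(b)$ term is $\cO(ab)$.
\item[(R2)] The mean and the root mean square of any number of $\cO(a)$ terms are $\cO(a)$.
\end{itemize}
The symbol $o(1)$ refers to convergence in probability, and $X\sim Y$ means $X/Y=1+o(1)$. We write $X\asymp Y$ if $X/Y$ and $Y/X$ are both bounded in probability as $M\to\infty$.

\subsection{Metric tensors}

Let $J(n):=\nabla_\theta f(n)$ be the $P\times C$ Jacobian. For symmetric $C\times C$ matrices with $0\preceq Q_n\preceq I$, put
\begin{equation}
F_Q:=\frac1N\sum_{n=1}^NJ(n)\,Q_n\,J(n)^\top,\qquad \bar Q:=\frac1N\sum_{n=1}^NQ_n.
\end{equation}
The FIM for regression has $Q_n=I$. The FIM for classification, $\Fc$, has
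\begin{equation}
Q_n=\diag(g(n))-g(n)g(n)^\top. \label{eq:Q}
\end{equation}
This choice satisfies $0\preceq Q_n\preceq I$, because its quadratic form is a variance:
\begin{equation}
v^\top Q_nv=\min_{c\in\mathbb R}\ \sum_kg_k(n)(v_k-c)^2. \label{eq:var}
\end{equation}

\subsection{Order parameters}

Let $Dz$ be the standard Gaussian measure. For $0\le b\le a$, let
\begin{equation}
I_\psi[a,b]:=\int Dy\left(\int Dz\,\psi\big(\sqrt{a-b}\,z+\sqrt b\,y\big)\right)^2. \label{eq:I}
\end{equation}
This is the mean of $\psi(U)\psi(U')$ for a centered Gaussian pair with variances $a$ and covariance $b$. For $s=1,2$, the order parameters \cite{poole2016,schoenholz2017} are the numbers defined by $\hat q^0_1=1$, $\hat q^0_2=0$, $\tilde q^L_s=1$ and
\begin{equation}
q^l_s=\sigma_w^2\hat q^{l-1}_s+\sigma_b^2,\qquad
\hat q^l_s=I_\phi[q^l_1,q^l_s],\qquad
\tilde q^l_s=\sigma_w^2\,\tilde q^{l+1}_s\,I_{\phi'}[q^l_1,q^l_s]. \label{eq:order}
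\end{equation}
We use these recurrences only as definitions. Set
\begin{equation}
\kappa_s:=\sum_{l=1}^L\frac{\alpha_{l-1}}{\alpha}\,\tilde q^l_s\,\hat q^{l-1}_s,\qquad
\bar\kappa:=\frac{N-1}{N}\kappa_2+\frac{\kappa_1}{N},\qquad
K_{nm}:=\begin{cases}\kappa_1&(n=m),\\ \kappa_2&(n\ne m).\end{cases}
\end{equation}
Jensen's inequality in (\ref{eq:I}) gives $0\le I_\psi[a,b]\le I_\psi[a,a]$, and the second inequality is strict if $\psi=\phi$ and $b<a$. By induction,
\begin{equation}
q^l_1>q^l_2\ge0,\qquad \kappa_1>\kappa_2\ge0. \label{eq:nondeg}
\end{equation}

We call the network {\it non-centered} if $\kappa_2>0$. This holds whenever $\sigma_b\neq0$ or $\int Dz\,\phi(\sigma_wz)\ne0$.\footnote{In \cite{kaa}, the condition meant to guarantee $\kappa_2>0$ is written with $\phi(z)$ in place of $\phi(\sigma_wz)$. The scale matters. If $L=2$, $\sigma_b=0$, $\sigma_w^2\ne1$ and $\phi(z)=z^2-\sigma_w^2$, then $\kappa_2=0$, and for $N\gg M^2$ the formulas for $m_\lambda$ and $s_\lambda$ below would contradict $s_\lambda\ge m_\lambda^2$.} Indeed, the Gaussian smoothing of $\phi$ cannot vanish identically, by uniqueness of the Laplace transform. Hence $I_\phi[a,b]>0$ for $b>0$. Either condition thus gives $\hat q^1_2>0$, positivity passes on to $\hat q_2^{L-1}$, and $\kappa_2\ge\alpha_{L-1}\hat q_2^{L-1}/\alpha$.

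\section{Eigenvalue statistics of FIMs}

Denote the eigenvalues of $F_Q$ by $\lambda_1\ge\lambda_2\ge\cdots$ and those of $\bar Q$ by $\mu_1\ge\mu_2\ge\cdots$. All lists of eigenvalues are continued by zeros. The statistics of interest are
\[
m_\lambda:=\frac1P\sum_r\lambda_r,\qquad s_\lambda:=\frac1P\sum_r\lambda_r^2,\qquad \lambda_{max}:=\lambda_1.
\]

\subsection{Dual of the FIM}

We begin with the limit that \cite{kaa} takes from earlier work.

\begin{theorem}\label{thm:dual}
For all samples $n,m$ and all output units $k,k'$,
\[
\frac1M\,\nabla_\theta f_k(n)^\top\nabla_\theta f_{k'}(m)\approx\alpha K_{nm}\delta_{kk'}.
\]
\end{theorem}

Appendix A contains the proof. The statement involves only two samples at a time. That is enough for every $N$, because the error in the spectrum is controlled by averages over pairs of samples, to which (R2) applies.

\begin{theorem}\label{thm:general}
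There is a random variable $\varepsilon=\cO(M^{-1/2})$ such that the following hold simultaneously for all choices of $0\preceq Q_n\preceq I$ and all $r\ge1$. With $S:=\big(N^{-2}\sum_{n,m}K_{nm}^2\tr(Q_nQ_m)\big)^{1/2}$,
\begin{gather}
\left|\frac{Pm_\lambda}{\alpha M}-\kappa_1\tr\bar Q\right|\le\varepsilon,\qquad
\left|\frac{\sqrt{Ps_\lambda}}{\alpha M}-S\right|\le\varepsilon, \label{eq:moments}\\
\bar\kappa\,\mu_r-\varepsilon\ \le\ \frac{\lambda_r}{\alpha M}\ \le\ \kappa_2\,\mu_r+\frac{\kappa_1-\kappa_2}{N}+\varepsilon. \label{eq:eigs}
\end{gather}
\end{theorem}

We prove this in Appendix B.1. Since $\varepsilon$ does not involve the $Q_n$, they may depend on the weights in any way. For $Q_n=I$ and $r\le C$, the two bounds in (\ref{eq:eigs}) are $\bar\kappa\pm\varepsilon$, and we recover the regression statistics of \cite{kaa-universal,kaa-normalization}.

\subsection{FIM for classification tasks}

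From now on $Q_n$ is given by (\ref{eq:Q}). Define
\[
\beta_1:=\tr\bar Q,\qquad
\beta_2:=\frac1{N^2}\sum_{n\ne m}\tr(Q_nQ_m),\qquad
\beta_3:=\frac1N\sum_n\tr(Q_n^2),\qquad
\beta_4:=\max_k\bar Q_{kk}.
\]
These are the four coefficients of \cite{kaa}. To see this, write $g=g(n)$ and $g'=g(m)$, and note that $(Q_n)_{kk}=g_k(1-g_k)$ and
\[
\tr(Q_nQ_m)=\sum_kg_kg'_k\,(1-g_k-g'_k)+\Big(\sum_kg_kg'_k\Big)^2.
\]
The main theorem reads as follows.

\begin{theorem}[{cf.\ \cite[Theorem 3.3]{kaa}}]\label{thm:main}
For a non-centered network and any $N=N(M)$, the eigenvalues of $\Fc$ satisfy
\begin{gather*}
m_\lambda\sim\beta_1\frac{\kappa_1}{M},\qquad
s_\lambda\sim\alpha\left(\beta_2\kappa_2^2+\beta_3\frac{\kappa_1^2}{N}\right),\\
(1-o(1))\,\beta_4\,\alpha\left(\frac{N-1}{N}\kappa_2+\frac{\kappa_1}{N}\right)M\ \le\ \lambda_{max}\ \le\ (1+o(1))\sqrt{\alpha s_\lambda}\,M.
\end{gather*}
\end{theorem}

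The proof is in Appendix B.2. In \cite{kaa} the mean is printed as $\beta_1C\kappa_1/M$. The factor $C$ is a slip, since $\beta_1$ already contains the sum over the classes. As a check, replacing $Q_n$ by $I$ turns $\beta_1$ into $C$, and our formula into the known regression value $C\kappa_1/M$.

\subsection{Large eigenvalues of $\Fc$}

Theorem 3.4 of \cite{kaa} states that the first $C$ eigenvalues have order $M$. This is always true as an upper bound. As a lower bound, its validity for the $C$-th eigenvalue depends on $N$.

\begin{theorem}\label{thm:outliers}
For a non-centered network, the eigenvalues of $\Fc$ satisfy the following.
\begin{itemize}
\item[(a)] For $r\le C-1$ and any $N$, we have $\lambda_r\asymp M$. If $N\to\infty$, then $\lambda_r\sim\alpha\kappa_2\mu_rM$.
\item[(b)] For any $N$, we have $\lambda_C\le\alpha(\kappa_1-\kappa_2)M/N+\cO(\sqrt M)$. If $N=1$, then $\lambda_C=0$.
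\item[(c)] If $2\le N=o(\sqrt M)$, then $\lambda_C\asymp M/N$.
\end{itemize}
\end{theorem}

See Appendix B.3 for the proof. Thus all of the first $C$ eigenvalues have exact order $M$ when $N\ge2$ is bounded, but only $C-1$ do when $N=1$ or $N\to\infty$. One direction is lost because the softmax ignores a common shift of all the $f_k$. The argument in \cite[Appendix B.2]{kaa} misses it by treating an arbitrary subspace of the span of $C$ given eigenvectors as the span of some of those vectors. The count $C-1$ agrees with the result of Wu et al.\ \cite{wu2020} on layer-wise Hessians of two-layer ReLU networks.

When $N\propto M$, part (b) shows that all the remaining eigenvalues are $\cO(\sqrt M)$. For $\lambda_{C+1}$, this bound was derived in \cite{kaa} under the gradient independence assumption.

\section{Discussion}

The proof is short because of the order in which the weights are revealed. In the forward recursion, each new weight matrix meets only quantities from earlier layers, and these are independent of it. The dependence that remains, between a kernel entry and the derivatives of the activation, is harmless once that entry is nearly constant in every $L^p$. After this step the network enters the spectrum only through $\kappa_1$, $\kappa_2$ and the matrices $Q_n$.

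The method locates eigenvalues to within $\cO(\sqrt M)$. This suffices for the outliers, but does not resolve the bulk when $N\propto M$. It also relies on different layers having independent weights, so it does not replace tensor programs for architectures with weight sharing.

\part*{Appendices}
\appendix
\numberwithin{equation}{section}

\section{Limit of the dual matrix}

\subsection{Two Gaussian estimates}

We use the Marcinkiewicz--Zygmund inequality \cite{mz1937} in the following form. If $X_i$ are independent and centered and $p\ge2$, then
\begin{equation}
\Big\|\sum_iX_i\Big\|_p\le c_p\Big(\sum_i\|X_i\|_p^2\Big)^{1/2}, \label{eq:mz}
\end{equation}
where $c_p$ depends only on $p$. The next two lemmas are standard consequences. Estimates like the first are familiar for forward signals, for instance from \cite{hanin2022}, and the second is a moment bound of Hanson--Wright type. The Frobenius norm is denoted by $\|\cdot\|_F$.

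\begin{lemma}\label{lem:avg}
Fix a positive definite $d\times d$ matrix $\Sigma_0$ and a polynomially bounded Borel function $\chi$ on $\mathbb R^d$. Let $\Sigma$ be a random covariance matrix with $\Sigma\approx\Sigma_0$ entrywise. Given $\Sigma$, let $z_1,\dots,z_{M_l}$ be i.i.d.\ $\cN(0,\Sigma)$. Then
\[
\frac1{M_l}\sum_i\chi(z_i)\approx\Gamma(\Sigma_0),\qquad\text{where }\ \Gamma(\Sigma):=\int\chi\,d\cN(0,\Sigma).
\]
\end{lemma}

\begin{proof}
Each conditional moment of $\chi(z_i)$ is bounded by a polynomial in $\|\Sigma\|_F=\cO(1)$. So (\ref{eq:mz}), applied given $\Sigma$, shows that the average is $\approx\Gamma(\Sigma)$. The function $\Gamma$ grows at most polynomially. It is differentiable at $\Sigma_0$, as one sees by differentiating the Gaussian density under the integral. These two properties give a constant $c$ such that, for every covariance matrix $\Sigma$,
\[
|\Gamma(\Sigma)-\Gamma(\Sigma_0)|\le c\,\|\Sigma-\Sigma_0\|_F\,(1+\|\Sigma\|_F)^c.
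\]
By (R1), $\Gamma(\Sigma)\approx\Gamma(\Sigma_0)$.
\end{proof}

\begin{lemma}\label{lem:quad}
Let $B$ be a random $M_l\times M_l$ matrix that is independent of $W=W^{l+1}$ and satisfies $\|B\|_F=\cO(\sqrt M)$. Then $(WBW^\top)_{ij}\approx\sigma_w^2\,\delta_{ij}\tr B/M_l$.
\end{lemma}

\begin{proof}
Fix $B$. The entry equals $(\sigma_w^2/M_l)\,z^\top Az$, where $z$ is the standard Gaussian vector formed from the one or two rows of $W$ involved, and
\[
A=\tfrac12(B+B^\top)\quad(i=j),\qquad
A=\tfrac12\begin{pmatrix}0&B\\B^\top&0\end{pmatrix}\quad(i\ne j).
\]
In both cases $\tr A=\delta_{ij}\tr B$ and $\|A\|_F\le\|B\|_F$. In an eigenbasis of $A$ we have $z^\top Az-\tr A=\sum_ra_r(\xi_r^2-1)$, with $\xi_r$ i.i.d.\ standard Gaussian and $\sum_ra_r^2=\|A\|_F^2$. By (\ref{eq:mz}), the $p$-th absolute moment of this sum is at most a constant times $\|B\|_F^p$. Averaging over $B$ shows that the sum is $\cO(\sqrt M)$, and we divide by $M_l$.
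\end{proof}

\subsection{Derivation of Theorem \ref{thm:dual}}

For a pair of samples $n,m$, let $s=1$ if $n=m$ and $s=2$ otherwise.

{\bf Signals.} We show by induction that, for all pairs and $0\le l\le L-1$,
\begin{equation}
h^l(n)^\top h^l(m)/M_l\approx\hat q^l_s. \label{eq:h}
\end{equation}
For $l=0$ this is Lemma \ref{lem:avg} with $\Sigma=I$. Suppose it holds for $l-1$. Given the inputs and the first $l-1$ layers, the pairs $(u^l_i(n),u^l_i(m))$ are centered Gaussian and i.i.d.\ over $i$. (When $n=m$, we take the single variable $u_i^l(n)$ instead.) Their covariance is $\sigma_w^2h^{l-1}(n)^\top h^{l-1}(m)/M_{l-1}+\sigma_b^2\approx q^l_s$, and likewise their variances are $\approx q^l_1$. In particular,
\begin{equation}
u^l_i(n)=\cO(1),\qquad \phi'(u^l_i(n))=\cO(1), \label{eq:u}
\end{equation}
and the first bound also covers $l=L$. The limiting covariance matrix is positive definite by (\ref{eq:nondeg}). For $l\le L-1$, Lemma \ref{lem:avg} therefore gives
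\begin{equation}
\frac1{M_l}\sum_i\psi(u^l_i(n))\,\psi(u^l_i(m))\approx I_\psi[q^l_1,q^l_s]\qquad(\psi=\phi,\ \phi'). \label{eq:psi}
\end{equation}
The case $\psi=\phi$ is (\ref{eq:h}).

{\bf Gradients.} Let $T^l_{ij}:=\nabla_\theta u^l_i(n)^\top\nabla_\theta u^l_j(m)/M$. Separating the parameters of layer $l+1$ from the earlier ones gives the recursion of \cite{jacot2018}:
\begin{equation}
T^{l+1}=\frac{h^l(n)^\top h^l(m)+1}{M}\,I+W^{l+1}B^l(W^{l+1})^\top,\qquad
B^l_{ij}:=\phi'(u^l_i(n))\,T^l_{ij}\,\phi'(u^l_j(m)), \label{eq:rec}
\end{equation}
with $B^0:=0$. We claim that there are constants $t^l$ such that
\begin{equation}
T^l_{ij}\approx t^l\delta_{ij}\qquad(1\le l\le L). \label{eq:T}
\end{equation}
By (\ref{eq:h}), this holds for $l=1$ with $t^1=\alpha_0\hat q^0_s$. Suppose it holds for some $l\le L-1$. Then (\ref{eq:u}) and (R1) give
\[
B^l_{ij}\approx t^l\,\delta_{ij}\,\phi'(u^l_i(n))\,\phi'(u^l_i(m)).
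\]
So $B^l$ has $M_l$ diagonal entries of size $\cO(1)$ and fewer than $M_l^2$ other entries of size $\cO(M^{-1/2})$. By (R2) and (\ref{eq:psi}),
\[
\|B^l\|_F^2=\cO(M),\qquad \tr B^l/M_l\approx t^l\,I_{\phi'}[q^l_1,q^l_s].
\]
The matrix $B^l$ is a function of the inputs and the first $l$ layers, and hence is independent of $W^{l+1}$. Applying (\ref{eq:h}) and Lemma \ref{lem:quad} to the two terms of (\ref{eq:rec}) proves (\ref{eq:T}) for $l+1$, with
\[
t^{l+1}=\alpha_l\hat q^l_s+\sigma_w^2\,I_{\phi'}[q^l_1,q^l_s]\,t^l.
\]
To identify $t^L$, multiply by $\tilde q^{l+1}_s$ and use (\ref{eq:order}). This gives $\tilde q^{l+1}_st^{l+1}=\alpha_l\tilde q^{l+1}_s\hat q^l_s+\tilde q^l_st^l$, which telescopes to $t^L=\alpha\kappa_s$. Since $f=u^L$, the theorem is the case $l=L$ of (\ref{eq:T}). \qed

\section{Eigenvalue statistics of $F_Q$ and $\Fc$}

For a symmetric matrix $X$, let $\lambda_r(X)$ be its $r$-th largest eigenvalue. Weyl's inequalities state that $X\preceq Y$ implies $\lambda_r(X)\le\lambda_r(Y)$, and consequently that $|\lambda_r(X)-\lambda_r(Y)|\le\|X-Y\|_F$ for any symmetric $X,Y$.

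\subsection{Derivation of Theorem \ref{thm:general}}

Let $\Delta_{nm}:=J(n)^\top J(m)/(\alpha M)-K_{nm}I$. By Theorem \ref{thm:dual} and (R2),
\[
\varepsilon:=\Big(\frac1{N^2}\sum_{n,m}\|\Delta_{nm}\|_F^2\Big)^{1/2}+\frac{\sqrt C}{N}\sum_n\|\Delta_{nn}\|_F=\cO(M^{-1/2}).
\]
As in \cite{kaa-universal,kaa}, we pass to a dual matrix. Define symmetric $CN\times CN$ matrices $G$ and $H$ by their $C\times C$ blocks,
\[
G_{nm}:=\frac{Q_n^{1/2}J(n)^\top J(m)Q_m^{1/2}}{\alpha MN},\qquad
H_{nm}:=\frac{K_{nm}}{N}\,Q_n^{1/2}Q_m^{1/2}.
\]
The matrices $G$ and $F_Q/(\alpha M)$ have the form $R^\top R$ and $RR^\top$, so their non-zero eigenvalues agree. The blocks of $G-H$ are $Q_n^{1/2}\Delta_{nm}Q_m^{1/2}/N$, and $0\preceq Q_n\preceq I$. Hence
\[
|\tr G-\tr H|\le\varepsilon,\qquad \|G-H\|_F\le\varepsilon.
\]
Since $\tr H=\kappa_1\tr\bar Q$ and $\|H\|_F=S$, this proves (\ref{eq:moments}).

Next let $Q:=\diag(Q_1,\dots,Q_N)$, and let $V$ be the $CN\times C$ matrix with blocks $Q_n^{1/2}/\sqrt N$. Then
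\begin{equation}
H=\kappa_2VV^\top+\frac{\kappa_1-\kappa_2}{N}\,Q,\qquad V^\top V=\bar Q. \label{eq:H}
\end{equation}
Moreover $VV^\top=Q^{1/2}\Pi Q^{1/2}$, where $\Pi$ is the orthogonal projection whose blocks all equal $I/N$. Thus $VV^\top\preceq Q\preceq I$, and
\begin{equation}
\bar\kappa\,VV^\top\ \preceq\ H\ \preceq\ \kappa_2VV^\top+\frac{\kappa_1-\kappa_2}{N}\,I. \label{eq:sandwich}
\end{equation}
As $\lambda_r(VV^\top)=\mu_r$, Weyl's inequalities give (\ref{eq:eigs}). \qed

\subsection{Derivation of Theorem \ref{thm:main}}

It remains to check that $\varepsilon$ is small relative to the main terms, which are random. Let $\gamma_n:=\min_kg_k(n)$ and $\gamma:=N^{-1}\sum_n\gamma_n$. By (\ref{eq:var}), $Q_n$ annihilates $(1,\dots,1)^\top$, and $v^\top Q_nv\ge\gamma_n\|v\|^2$ for $v$ orthogonal to that vector. Therefore
\begin{equation}
1\ge\mu_1\ge\dots\ge\mu_{C-1}\ge\gamma,\qquad \mu_C=0. \label{eq:mu}
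\end{equation}
The definition of the softmax and Jensen's inequality give
\[
\gamma_n\ge\frac1C\,e^{-2\|f(n)\|},\qquad \gamma\ge\frac1C\exp\Big(-\frac2N\sum_n\|f(n)\|\Big).
\]
Both exponents are $\cO(1)$ by (\ref{eq:u}) and (R2). So $1/\gamma_n$ and $1/\gamma$ are bounded in probability, uniformly in $N$, and $\varepsilon/\gamma=o(1)$.

By (\ref{eq:mu}) and (\ref{eq:sandwich}), each of $\kappa_1\beta_1$, $\bar\kappa\mu_1$ and $S=\|H\|_F\ge\lambda_1(H)$ is at least $\kappa_2\gamma$. Since $\kappa_2>0$, Theorem \ref{thm:general} yields
\[
Pm_\lambda\sim\alpha M\kappa_1\beta_1,\qquad Ps_\lambda\sim\alpha^2M^2S^2,\qquad \lambda_{max}\ge(1-o(1))\,\alpha M\bar\kappa\mu_1.
\]
Now substitute $P\sim\alpha M^2$, $S^2=\beta_2\kappa_2^2+\beta_3\kappa_1^2/N$ and $\mu_1\ge\max_k\bar Q_{kk}=\beta_4$. The upper bound is $\lambda_{max}^2\le\sum_r\lambda_r^2=Ps_\lambda$, as in \cite{kaa}. \qed

\subsection{Derivation of Theorem \ref{thm:outliers}}

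Part (a) and the inequality in (b) follow by inserting (\ref{eq:mu}) into (\ref{eq:eigs}), since $1/\gamma$ is bounded in probability. If $N=1$, the rank of $\Fc$ is at most that of $Q_1$, which is $C-1$.

For (c), the blocks $Q_1$ and $Q_2$ supply $2(C-1)\ge C$ eigenvalues of $Q$ that are at least $\min(\gamma_1,\gamma_2)$. Dropping the first term of $H$ in (\ref{eq:H}) gives
\[
\frac{\lambda_C}{\alpha M}\ge\frac{\kappa_1-\kappa_2}{N}\min(\gamma_1,\gamma_2)-\varepsilon.
\]
Here $\kappa_1>\kappa_2$, the reciprocal of $\min(\gamma_1,\gamma_2)$ is bounded in probability, and $N\varepsilon=o(1)$. Together with (b), this proves $\lambda_C\asymp M/N$. \qed

\end{document}
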